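# Percolation Expansions and Improved Bethe Bounds in Attractive Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For attractive binary pairwise Markov random fields, the Bethe approximation at any fixed point of loopy belief propagation (BP) is known to lower bound the partition function. The loop series that accounts for the remaining gap can have negative terms, so its truncations need not be bounds. We strengthen the Bethe bound in two ways, for arbitrary local fields. First, it remains valid after multiplication by a factor $\Lambda\ge1$, defined by directed percolation, which retains the exact loop series weight of every union of disjoint cycles. On grids this factor is exponentially large. Second, the alternating sum of the Bethe values along any ordered chain of fixed points is a lower bound. This bound is sharp, and it also holds with the factors $\Lambda$ included. Both results follow from an exact formula, which expresses the ratio of the Bethe approximation to the partition function as a probability.

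## 1 Introduction

The partition function $Z$ of a Markov random field determines the likelihood of observed data, and is needed to estimate parameters and compare models. Because it is intractable on most graphs with cycles, it is often replaced by the *Bethe approximation* $Z_\beta(\tau)$, whose stationary points $\tau$ are the fixed points of loopy *belief propagation* (BP) [19]. In general, this approximation can err in either direction.

More is known for binary pairwise models with *attractive* interactions. Sudderth, Wainwright, and Willsky [13] proved that $Z\ge Z_\beta(\tau)$ when the pseudo-marginals at the branching nodes of the graph's core all lie on one side of $\frac12$. Under that hypothesis, every term of the *loop series* [2] for $Z/Z_\beta(\tau)$ is non-negative. Ruozzi [11] used graph covers to prove the inequality without this hypothesis, for all log-supermodular factor graphs, and later extended it to certain Potts models [12]. Weller and Jebara [17] gave a second proof by clamping variables, which yields better bounds at a cost that doubles with each clamped variable. Recently, Watanabe [15] split the logarithmic gap into non-negative terms involving exact marginals of sub-models, and showed that the optimal Bethe bound is attained only on forests.

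The inequality $Z\ge Z_\beta(\tau)$ neglects two sources of probability mass. One is the graph's cycles. Under the hypothesis of [13], any loop corrections can be added to the bound. Without it, even the common truncation to unions of disjoint cycles [7] can overshoot. The other source is the presence of several fixed points, which causes an error of about $\log2$ in low temperature Ising models [13]. Weighting fixed points by their Bethe values is a standard heuristic [8, 9], and Galanis and Štefankovič [6] have given Bethe-type lower bounds on the weights of individual phases. However, the sum of the values at the local maxima of the Bethe approximation can exceed $Z$, as we show in Sec. 4.3.

Our first main result, Thm. 1, restores loop corrections for all attractive binary pairwise models. It states that $Z\ge\Lambda(\tau)Z_\beta(\tau)$, where $\Lambda(\tau)$ is the mean of a positive integer determined by a percolation process. It also provides an explicit series of damped loop weights, every partial sum of which is a lower bound. Our second main result, Thm. 2, shows that any fixed points with ordered marginals $\tau^0\le\tau^1\le\dots\le\tau^{2k}$ satisfy

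$$Z\ \ge\ Z_\beta(\tau^0)-Z_\beta(\tau^1)+Z_\beta(\tau^2)-\dots+Z_\beta(\tau^{2k}),$$

and that the loop-corrected values $\Lambda Z_\beta$ satisfy the same inequality. The pairwise theorem of [11] is the uncorrected case $k=0$.

Sec. 3 derives the exact representation behind both theorems, without using any earlier proof of the Bethe bound. Sec. 4 proves the bounds, and shows that the alternating sum cannot be improved as a function of the Bethe values.

## 2 Pairwise Graphical Models

Let $G=(V,E)$ be a finite undirected graph with $n$ nodes and no self-loops. Parallel edges are allowed, and are treated as separate factors. Each edge $(s,t)$ carries two *arcs*, $s\to t$ and $t\to s$, and a subscript $st$ always refers to one particular edge or arc. We write $E(S)$ for the edges with both ends in $S\subseteq V$.

### 2.1 Attractive Binary Random Fields

Strictly positive compatibility functions define the weights and partition function

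$$\psi(x):=\prod_{s\in V}\psi_s(x_s)\prod_{(s,t)\in E}\psi_{st}(x_s,x_t),\qquad Z:=\sum_{x\in\{0,1\}^V}\psi(x). \tag{1}$$

Let $\psi(S)$ denote the weight of the configuration that equals one exactly on $S$. Throughout the paper the model is *attractive*, meaning that $\psi_{st}(0,0)\psi_{st}(1,1)\ge\psi_{st}(0,1)\psi_{st}(1,0)$ on every edge. The local potentials $\psi_s$ are arbitrary.

### 2.2 Belief Propagation and the Bethe Approximation

A BP fixed point is a family of positive messages, one for each arc, such that

$$m_{st}(x_t)\propto\sum_{x_s}\psi_{st}(x_s,x_t)\frac{\tau_s(x_s)}{m_{ts}(x_s)},\qquad \tau_s(x_s)\propto\psi_s(x_s)\prod_{u\to s}m_{us}(x_s). \tag{2}$$

Its pseudo-marginals are the distributions $\tau_s(x_s)$ and

$$\tau_{st}(x_s,x_t)\propto\psi_{st}(x_s,x_t)\,\frac{\tau_s(x_s)\,\tau_t(x_t)}{m_{ts}(x_s)\,m_{st}(x_t)}. \tag{3}$$

For any locally consistent pseudo-marginals, the Bethe approximation is given by

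$$\log Z_\beta(\tau):=\sum_{s\in V}\mathbb E_{\tau_s}\!\left[\log\frac{\psi_s(X_s)}{\tau_s(X_s)}\right]+\sum_{(s,t)\in E}\mathbb E_{\tau_{st}}\!\left[\log\frac{\psi_{st}(X_s,X_t)\,\tau_s(X_s)\,\tau_t(X_t)}{\tau_{st}(X_s,X_t)}\right]. \tag{4}$$

We abbreviate $\tau_s:=\tau_s(1)$ and $\bar\tau_s:=1-\tau_s$, and write $\tau\le\tau'$ when $\tau_s\le\tau'_s$ at every node. The following lemma, proved in the Appendix, transfers this order to the messages.

**Lemma 1.** *If $\tau\le\tau'$ are fixed points, then $m_{st}(1)/m_{st}(0)\le m'_{st}(1)/m'_{st}(0)$ on every arc.*

For $u\in[0,1]^V$, let $\Phi(u)$ be the maximum of $Z_\beta$ over pseudo-marginals with node means $u$. To compare our bounds with the best Bethe bound $Z_\beta^*:=\max_u\Phi(u)$, we use three known facts [16, 18, 19]. They follow from computations on individual edges, and so also hold with parallel edges.

- **(B1)** $\log\Phi$ is continuous on the cube and smooth in its interior. Its critical points are exactly the node means of the BP fixed points, and there $\Phi=Z_\beta$.
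- **(B2)** $\partial_s\log\Phi(u)+\log\frac{u_s}{1-u_s}$ is bounded on the interior. In particular, all local maxima of $\Phi$ are interior.
- **(B3)** $\partial_s\partial_t\log\Phi\ge0$ for $s\ne t$. Hence $\Phi(u\vee u')\,\Phi(u\wedge u')\ge\Phi(u)\,\Phi(u')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

## 3 Reparameterization and Percolation Expansions

We start from the reparameterization of the model at a fixed point [14], in the polynomial form of [13]:

$$\psi(x)=Z_\beta(\tau)\prod_{s\in V}\tau_s(x_s)\prod_{(s,t)\in E}f_{st}(x_s,x_t), \tag{5}$$

$$f_{st}(x_s,x_t):=\frac{\tau_{st}(x_s,x_t)}{\tau_s(x_s)\tau_t(x_t)}=1+\beta_{st}(x_s-\tau_s)(x_t-\tau_t).$$

Attractive interactions give $\beta_{st}\ge0$. Multiplying out the edge factors produces the loop series [2, 13]

$$\frac{Z}{Z_\beta(\tau)}=\sum_{L\subseteq E}w_L,\qquad w_L:=\prod_{(s,t)\in L}\beta_{st}\prod_{s\in V}\mathbb E_{\tau_s}\!\left[(X_s-\tau_s)^{d_s(L)}\right], \tag{6}$$

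where $d_s(L)$ is the degree of $s$ in $L$. Call $L$ *2-regular* if it is a possibly empty union of node-disjoint cycles, and let $V(L)$ be its node set. In that case $w_L=\prod_{(s,t)\in L}\beta_{st}\prod_{s\in V(L)}\tau_s\bar\tau_s\ge0$. Terms with nodes of odd degree can be negative. This section develops a different expansion of eq. (5), in which no negative terms occur.

### 3.1 Directed Percolation and Negative Cycles

For each edge $e$ and each of its endpoints $s$, fix a real *offset* $a_{e,s}$. We choose the offsets to be linearly independent over the rationals, and use the same ones for all fixed points. The arc $s\to t$ of $e$ has *length* $\ell_{st}:=a_{e,t}-a_{e,s}$. Each cycle of $G$ then has exactly one orientation of negative length. This way of orienting cycles by generic weights appears in [1].

In *$\rho$-percolation*, each arc $s\to t$ is independently open with probability $\rho_{st}$. A *negative cycle* is a directed cycle of open arcs with negative total length. Reachability always refers to paths of open arcs, and every node reaches itself. For $\rho$-percolation on the subgraph induced by $S$, define:

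- $\mathcal F^\rho(S)$, the probability that there is no negative cycle;
- $\mathcal C^\rho(S)$, the probability that every node is reachable from some negative cycle;
- $\mathcal T_v^\rho(S)$, the probability that there is no negative cycle and every node is reachable from $v$.

We set $\mathcal F^\rho(\emptyset)=\mathcal C^\rho(\emptyset)=1$, and $\mathcal T^\rho_v(S)=0$ if $v\notin S$. The functions $\widetilde{\mathcal C}^\rho$ and $\widetilde{\mathcal T}_v^\rho$ are defined with "can reach" in place of "is reachable from".

As in the enumeration of acyclic digraphs [10], we combine set functions by the product

$$(g*_\rho h)(S):=\sum_{U\subseteq S}g(U)\,h(S\setminus U)\prod_{s\to t:\ s\in U,\ t\in S\setminus U}(1-\rho_{st}). \tag{7}$$

This product is associative. Both ways of bracketing three functions sum over ordered partitions into three blocks, with a factor $1-\rho_{st}$ for each arc from an earlier block to a later one.

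If no open arc leaves $U$, every directed cycle lies within $U$ or within its complement. We can therefore split the outcomes according to the set reachable from negative cycles, the set reachable from $v$, or the set that can reach $v$. For $v\in S$, this gives

$$(\mathcal C^\rho*_\rho\mathcal F^\rho)(S)=1,\qquad \mathcal F^\rho(S)=(\mathcal T_v^\rho*_\rho\mathcal F^\rho)(S)=(\mathcal F^\rho*_\rho\widetilde{\mathcal T}_v^\rho)(S). \tag{8}$$

A fixed point $\tau$ determines two families of arc probabilities and one family of edge probabilities:

$$r_{st}:=1-f_{st}(1,0)=\beta_{st}\bar\tau_s\tau_t,\qquad p_{st}:=1-\frac{f_{st}(1,0)}{f_{st}(1,1)}=\frac{\beta_{st}\bar\tau_s}{f_{st}(1,1)},\qquad \kappa_{st}:=1-\frac1{f_{st}(1,1)}=\bar\tau_t\,p_{st}. \tag{9}$$

Here $f_{st}(1,0)$ is the value at $x_s=1$, $x_t=0$. All three quantities lie in $[0,1)$, and

$$\tau_t\,f_{st}(1,1)\,p_{st}=r_{st},\qquad f_{st}(1,1)(1-p_{st})=1-r_{st},\qquad f_{st}(1,1)(1-\kappa_{st})=1. \tag{10}$$

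We omit the index $\rho$ when $\rho=r$. Define

$$W_1(S):=\prod_{s\in S}\tau_s\prod_{(s,t)\in E(S)}f_{st}(1,1),\qquad W_0(S):=\prod_{s\in S}\bar\tau_s\prod_{(s,t)\in E(S)}f_{st}(0,0).$$

For any set functions $g$ and $h$, eq. (5) and the middle identity of eq. (10) respectively imply

$$\sum_{S\subseteq V}\psi(S)\,g(S)\,h(V\setminus S)=Z_\beta(\tau)\,\big((W_1g)*(W_0h)\big)(V), \tag{11}$$

$$W_1\cdot(g*_ph)=(W_1g)*(W_1h). \tag{12}$$

The *mirror model* replaces each $x_s$ by $1-x_s$, and each offset by its negative. It is attractive, and has the fixed point $\bar\tau$ with the same $\beta_{st}$. Its arc $s\to t$ has length $\ell_{ts}$, and the first formula of eq. (9) assigns that arc the probability $r_{ts}$. Thus every identity has a mirror image, obtained by exchanging $\tau$ with $\bar\tau$ and $W_1$ with $W_0$, adding or removing tildes, and reversing the order of each product $*$.

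Let $P^\circ_\tau:=\mathcal F^p$, and let $Q^\circ_\tau$ be the same function computed in the mirror model.

**Proposition 1.** *At every BP fixed point, $(W_1P^\circ_\tau)*(W_0Q^\circ_\tau)=\mathcal F$.*

*Proof.* Let $T$ be a spanning tree of the subgraph induced by $S$, directed away from $v\in S$. Let $d_T(t)$ be the length of its path from $v$ to $t$. No cycle of $G$ has length zero, so each edge of $E(S)$ outside $T$ has exactly one *violated* arc, for which $d_T(t)>d_T(s)+\ell_{st}$.

Consider the event that all arcs of $T$ are open and all violated arcs are closed. It occurs exactly when there is no negative cycle and $T$ is a shortest path tree from $v$. These events are disjoint for different $T$, since the edges of $T$ are precisely those with $d_T(t)=d_T(s)+\ell_{st}$. Therefore

$$\mathcal T^\rho_v(S)=\sum_T\ \prod_{s\to t\in T}\rho_{st}\prod_{s\to t\text{ violated}}(1-\rho_{st}). \tag{13}$$

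Each edge contributes one factor to each term, and each node other than $v$ is the head of one arc of $T$. Equation (10) thus gives $W_1\mathcal T_v^p=\tau_v\mathcal T_v$.

Write $\mathcal X:=W_1P^\circ_\tau$ and $\mathcal Y:=W_0Q^\circ_\tau$. By eqs. (8) and (12) and their mirror images, every set $S$ containing $v$ satisfies

$$\mathcal X(S)=\tau_v\,(\mathcal T_v*\mathcal X)(S),\qquad \mathcal Y(S)=\bar\tau_v\,(\mathcal Y*\widetilde{\mathcal T}_v)(S).$$

We now induct on $|S|$, the empty set being trivial. Pick $v\in S$, and split the sum defining $(\mathcal X*\mathcal Y)(S)$ according to which block contains $v$:

$$(\mathcal X*\mathcal Y)(S)=\tau_v\,\big(\mathcal T_v*(\mathcal X*\mathcal Y)\big)(S)+\bar\tau_v\,\big((\mathcal X*\mathcal Y)*\widetilde{\mathcal T}_v\big)(S).$$

On the right, $\mathcal X*\mathcal Y$ is needed only on subsets of $S\setminus\{v\}$, where it equals $\mathcal F$. By eq. (8), the right side is $\tau_v\mathcal F(S)+\bar\tau_v\mathcal F(S)=\mathcal F(S)$. $\square$

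We next define the loop correction. Run $r$-percolation on $G$, and label each negative cycle with 0 or 1. Call the labeling *admissible* if no cycle labeled 1 can reach a cycle labeled 0. Let $N$ be the number of admissible labelings, and set

$$\Lambda(\tau):=\mathbb E[N]. \tag{14}$$

We have $N=1$ when there is no negative cycle, and $N\ge2$ otherwise.

Given an admissible labeling, let $U_1$ be the set reachable from cycles labeled 1, and $U_0$ the set that can reach cycles labeled 0. These sets are disjoint, no open arc leaves $U_1$ or enters $U_0$, and the remaining nodes contain no negative cycle. Every node of $U_1$ is reachable from a negative cycle in $U_1$, and every node of $U_0$ can reach one in $U_0$. Conversely, any pair of sets with these properties comes from exactly one admissible labeling. Taking expectations, we obtain

$$\Lambda(\tau)=(\mathcal C*\mathcal F*\widetilde{\mathcal C})(V). \tag{15}$$

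This construction is a directed relative of the random cluster representation [5]. Fixed spins are also assigned to cyclic components in [6].

### 3.2 Random Systems of Inequalities

On the subgraph induced by $S$, run $p$-percolation, and independently *mark* each edge $e=(s,t)$ with probability $\kappa_{st}$. The outcome imposes the following constraints on a vector $\phi\in\mathbb R^S$:

$$\begin{aligned}\phi_t-a_{e,t}&\le\max\{\phi_s-a_{e,s},\,0\}&&\text{if the arc }s\to t\text{ of }e\text{ is open},\\ 0&\le\max\{\phi_s-a_{e,s},\,\phi_t-a_{e,t}\}&&\text{if }e\text{ is marked}.\end{aligned} \tag{16}$$

Such inequalities define tropically convex sets [4], but we use only elementary properties of them. Let $P_\tau(S)$ be the probability that the system is solvable, with $P_\tau(\emptyset)=1$. Let $Q_\tau$ be the same function computed in the mirror model.

**Proposition 2.** *At every BP fixed point of an attractive model,*

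$$Z_\beta(\tau)=\sum_{S\subseteq V}\psi(S)\,P_\tau(S)\,Q^\circ_\tau(V\setminus S),\qquad \Lambda(\tau)\,Z_\beta(\tau)=\sum_{S\subseteq V}\psi(S)\,P_\tau(S)\,Q_\tau(V\setminus S). \tag{17}$$

*If $\tau\le\tau'$ are fixed points, then $P_\tau\le P_{\tau'}$, while $Q_\tau\ge Q_{\tau'}$ and $Q^\circ_\tau\ge Q^\circ_{\tau'}$.*

*Proof.* Let $\mathcal G^{\rho,\kappa}(S)$ be the probability that the system (16) has a coordinatewise greatest solution, when arcs have probabilities $\rho$ and marks have probabilities $\kappa$. Set $\mathcal G^{\rho,\kappa}(\emptyset)=1$.

*Step 1: existence of a greatest solution.* Let $U\subseteq S$ be the set reachable from negative cycles. Since $S\setminus U$ contains no negative cycle, it has a potential $d$ with $d_t\le d_s+\ell_{st}$ on all of its open arcs. No open arc leaves $U$. Hence any solution of the system induced on $U$ extends to $S$ by taking $\phi=d+\lambda$ on $S\setminus U$, for any sufficiently large $\lambda$. The system on $S$ is therefore solvable if and only if the system on $U$ is, and it has no greatest solution unless $U=S$.

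Suppose that $U=S$. In any solution, each negative cycle has an arc $s\to t$ with $\phi_s<a_{e,s}$. Otherwise $\phi_t\le\phi_s+\ell_{st}$ would hold all around the cycle, which is impossible. Each open arc gives $\phi_t\le\max\{\phi_s+\ell_{st},a_{e,t}\}$, so the solutions are bounded above. The solution set is closed, and is preserved by coordinatewise maxima. If it is non-empty, it thus has a greatest element.

Without marks, every sufficiently negative $\phi$ is a solution. We conclude that

$$P_\tau=\mathcal G^{p,\kappa}*_p\mathcal F^p,\qquad \mathcal G^{r,0}=\mathcal C. \tag{18}$$

*Step 2: structure of a greatest solution.* Add an auxiliary node $o$, with $\phi_o=0$ and $a_{e,o}=0$. At the edge $e=(s,t)$, the *leaders* are those $i\in\{s,t,o\}$ that maximize the *score* $\phi_i-a_{e,i}$. An open arc of $e$ forbids its head from being the only leader, and a mark forbids $o$ from being the only leader.

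Call $e$ *tied* if it has several leaders. The *tie graph* of $\phi$ is the bipartite graph between $S\cup\{o\}$ and the tied edges, in which each tied edge is joined to its leaders. It is a forest, because a cycle would give a non-trivial integer relation among the offsets.

Call $\phi$ *basic* if its tie graph is a tree and every tied edge has exactly two leaders. The tree determines $\phi$, so there are finitely many basic vectors. When the tree is rooted at $o$, each $t\in S$ has a parent edge $e(t)$, and $t\mapsto e(t)$ is a bijection from $S$ to the tied edges. We claim that a solution $\phi$ is the greatest solution if and only if it is basic and, for every $t\in S$, the arc of $e(t)$ pointing to $t$ is open.

Suppose that $\phi$ is greatest. Raising it slightly by a common amount on a non-empty set $D\subseteq S$ must violate a constraint. Hence some tied edge has exactly one leader $t$ in $D$, and its arc pointing to $t$ is open. This cannot happen if $D$ is the node set of a component of the tie graph that omits $o$, so the tie graph is a tree. Now let $D$ be the set of nodes below a tied edge $e$. Then $e$ is the only tied edge with leaders both inside and outside $D$. It follows that $e$ has exactly one child, and that its arc pointing to this child is open.

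For the converse, suppose that another solution $\phi'$ has $\delta:=\max_t(\phi'_t-\phi_t)>0$. Among the nodes attaining $\delta$, choose $t$ closest to the root. At the edge $e(t)$, the score of $t$ increases by $\delta$, and the score of the other leader increases by less. The third score was strictly smaller, and increases by at most $\delta$. So $t$ is the only leader under $\phi'$, which violates the constraint of the open arc. This proves the claim.

*Step 3: the identities.* Write $\rho(e,t)$ for the probability of the arc of $e$ pointing to $t$. All constraints at tied edges hold automatically, so Step 2 gives

$$\mathcal G^{\rho,\kappa}(S)=\sum_{\phi\text{ basic}}\ \prod_{t\in S}\rho(e(t),t)\prod_{\substack{e\text{ with sole}\\ \text{leader }t\in S}}\big(1-\rho(e,t)\big)\prod_{\substack{e\text{ with sole}\\ \text{leader }o}}(1-\kappa_e). \tag{19}$$

Each edge of $E(S)$ contributes exactly one factor to each term. Applying the three identities of eq. (10) to the three products shows that $W_1\mathcal G^{p,\kappa}=\mathcal G^{r,0}$. By eqs. (12) and (18) and their mirror images,

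$$W_1P_\tau=\mathcal C*(W_1P^\circ_\tau),\qquad W_0Q_\tau=(W_0Q^\circ_\tau)*\widetilde{\mathcal C}.$$

Proposition 1 and eq. (8) now give

$$(W_1P_\tau)*(W_0Q_\tau^\circ)=\mathcal C*\mathcal F=1,\qquad (W_1P_\tau)*(W_0Q_\tau)=\mathcal C*\mathcal F*\widetilde{\mathcal C}.$$

Equation (17) follows from eqs. (11) and (15).

*Step 4: monotonicity.* By eqs. (3) and (9),

$$1-p_{st}=\frac{\psi_{st}(1,0)}{\psi_{st}(1,1)}\cdot\frac{m_{st}(1)}{m_{st}(0)}.$$

By Lemma 1, passing from $\tau$ to $\tau'\ge\tau$ cannot increase $p_{st}$, and hence cannot increase $\kappa_{st}=\bar\tau_tp_{st}$. Closing arcs and removing marks preserves both solvability and the absence of negative cycles. Thus $P_\tau\le P_{\tau'}$ and $P^\circ_\tau\le P^\circ_{\tau'}$. The mirror model reverses the order of the fixed points, which gives the claims for $Q$ and $Q^\circ$. $\square$

## 4 Improved Lower Bounds in Attractive Models

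Equation (17) expresses both $Z_\beta$ and $\Lambda Z_\beta$ as the sum defining $Z$, with each configuration discounted by a probability. We first use this at one fixed point, and then use the monotonicity of the discounts to combine several.

### 4.1 Loop-Corrected Bounds from a Single Fixed Point

**Theorem 1.** *For any attractive binary pairwise model, and any BP fixed point $\tau$,*

$$\frac{Z}{Z_\beta(\tau)}\ \ge\ \Lambda(\tau)\ \ge\ 1+\sum_{\substack{L\ne\emptyset\\ L\text{ 2-regular}}}w_L\prod_{\substack{s\to t:\ t\in V(L)\\ (s,t)\notin L}}\big(1-\beta_{st}\bar\tau_s\tau_t\big), \tag{20}$$

*and every term of the sum is non-negative. For fixed node means, $\Lambda$ is a polynomial of degree at most one in each $\beta_{st}$. For every 2-regular $L$, its term indexed by $L$ is exactly the loop series term $w_L$.*

*Proof.* The first inequality follows from eq. (17), because $P_\tau$ and $Q_\tau$ are probabilities.

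For the second, run $r$-percolation. Call a cycle of $G$ *exposed* if its negative orientation is open, and every arc that points to one of its nodes along an edge outside the cycle is closed. An open path ending on an exposed cycle uses only the edges of that cycle. Hence no other negative cycle meets or reaches it. The exposed cycles are therefore node-disjoint, and we obtain an admissible labeling by giving the label 0 to any subset of them, and 1 to all other negative cycles.

It follows that $N$ is at least the number of 2-regular sets $L$ whose cycles are all exposed. The product of $r_{st}=\beta_{st}\bar\tau_s\tau_t$ around the oriented cycles of $L$ equals $w_L$. So the probability that they are all exposed is the term shown in eq. (20), and the second inequality follows by taking expectations.

Finally, eqs. (13) and (19) show that $\mathcal T_v$ and $\mathcal C$ have degree at most one in each $\beta_{st}$, and the same holds for their mirror images. In each term of eq. (7), the factors involve disjoint sets of edges. The property thus passes to $\mathcal F$ by eq. (8) and induction, and then to $\Lambda$ by eq. (15). To find the term indexed by a 2-regular $L$, set $\beta_{st}=0$ outside $L$. The cycles $C$ of $L$ are then negative cycles independently, with probabilities $w_C$, and cannot reach one another. Hence $\Lambda=\prod_C(1+w_C)$, whose term indexed by $L$ is $w_L$. $\square$

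The same calculation shows that $Z=\Lambda(\tau)Z_\beta(\tau)$ when each component of $G$ has at most one cycle. On other graphs, the damping factors in eq. (20) cannot be omitted. For two nodes joined by three strictly attractive edges, with $\tau_s<\frac12<\tau_t$, the only non-zero term of eq. (6) that is not 2-regular is negative. The undamped sum then exceeds $Z/Z_\beta(\tau)$.

Every partial sum in eq. (20) is a bound, and each term is directly computable from the output of BP. For node-disjoint cycles $C_1,\dots,C_j$, the sum over their unions factors:

$$Z\ \ge\ Z_\beta(\tau)\prod_{i=1}^{j}\Bigg(1+w_{C_i}\prod_{\substack{s\to t:\ t\in V(C_i)\\ (s,t)\notin C_i}}\big(1-\beta_{st}\bar\tau_s\tau_t\big)\Bigg). \tag{21}$$

Consider square grids whose log potentials are uniformly bounded, and whose edge log odds ratios are bounded away from zero. By eqs. (2) and (3), all $r_{st}$ then lie in a fixed compact subinterval of $(0,1)$, at every fixed point. Applying eq. (21) to linearly many disjoint unit squares, at the optimal fixed point, gives a bound of at least $e^{cn}Z_\beta^*$ for a constant $c>0$. The local fields may have arbitrary signs.

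### 4.2 Alternating Bounds from Chains of Fixed Points

**Theorem 2.** *Let $\tau^0\le\tau^1\le\dots\le\tau^{2k}$ be any BP fixed points of an attractive binary pairwise model. Then*

$$Z\ \ge\ \sum_{i=0}^{2k}(-1)^i\,Z_\beta(\tau^i)\qquad\text{and}\qquad Z\ \ge\ \sum_{i=0}^{2k}(-1)^i\,\Lambda(\tau^i)\,Z_\beta(\tau^i). \tag{22}$$

*Proof.* Fix $S\subseteq V$, and let $P_i:=P_{\tau^i}(S)$. Let $Q_i:=Q^\circ_{\tau^i}(V\setminus S)$ for the first inequality, and $Q_i:=Q_{\tau^i}(V\setminus S)$ for the second. These numbers lie in $[0,1]$. By Prop. 2, $P_i$ is non-decreasing in $i$ and $Q_i$ is non-increasing. Hence

$$P_{2i}Q_{2i}-P_{2i-1}Q_{2i-1}\le(P_{2i}-P_{2i-1})\,Q_{2i}\le P_{2i}-P_{2i-2}.$$

Summing over $i=1,\dots,k$, and adding $P_0Q_0\le P_0$, gives $\sum_{i=0}^{2k}(-1)^iP_iQ_i\le P_{2k}\le1$. Multiply by $\psi(S)$, sum over $S$, and apply eq. (17). $\square$

In the natural application, the even-indexed fixed points are local maxima of $\Phi$, and the odd-indexed ones are saddles between them. Iterating BP will usually not find a saddle. By part (b) of the next lemma, it suffices to bound $\Phi$ from above on a set separating the two maxima. We write $[u,u']$ for the box of vectors between $u$ and $u'$.

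**Lemma 2.** *Let $\tau\le\tau'$ be fixed points.*

*(a) Every maximizer of $\Phi$ on $[\tau,\mathbf 1]$ is a fixed point.*

*(b) If $\Sigma\subseteq[\tau,\tau']$ meets every continuous path from $\tau$ to $\tau'$ in this box, then some fixed point $\sigma\in[\tau,\tau']$ has $\Phi(\sigma)\le\sup_\Sigma\Phi$.*

The Appendix proves this lemma and the following consequence.

**Corollary 1.** *Suppose that BP has more than one fixed point, and that the Hessian of $\log\Phi$ is non-singular at each of them. Then there are fixed points $\tau^0\le\tau^1\le\tau^2$ with*

$$Z\ \ge\ Z_\beta(\tau^0)-Z_\beta(\tau^1)+Z_\beta(\tau^2)\ >\ Z_\beta^*.$$

The local fields enter $\log\Phi$ linearly, so by Sard's theorem the Hessian condition holds for almost all fields.

### 4.3 Comparison with the Optimal Bethe Bound

Consider an Ising model without local fields, so that $\psi_s=1$ and $\log\psi_{st}=\theta_{st}(2x_s-1)(2x_t-1)$ with $\theta_{st}\ge0$. Uniform messages form a fixed point with all means equal to $\frac12$. Any fixed point $\tau\ge\frac12$ has the same Bethe value as its reflection $\bar\tau$. Theorem 2 then gives a bound that needs only a single run of BP:

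$$Z\ \ge\ 2Z_\beta(\tau)-2^n\prod_{(s,t)\in E}\cosh\theta_{st}. \tag{23}$$

On the two-dimensional torus with uniform coupling $\theta\to\infty$, we have $Z\sim2e^{\theta|E|}$, and the error of the Bethe bound on $\log Z$ tends to $\log2$ [13, Sec. 4.3]. By Lemma 2(a), some fixed point $\tau\ge\frac12$ has $Z_\beta(\tau)\ge\Phi(\mathbf 1)=e^{\theta|E|}$. Since $|E|=2n$, the limiting error of eq. (23) is at most $-\log(1-2^{-n-1})$.

Our last result shows that the alternating sum is sharp for every pattern of peak and saddle values.

**Theorem 3.** *Let $k\ge1$, and let $z_0,\dots,z_{2k}>0$ satisfy $z_{2i-1}<\min\{z_{2i-2},z_{2i}\}$ for $1\le i\le k$. There is a sequence of attractive models on $2k$ nodes, each having fixed points $\tau^0\le\dots\le\tau^{2k}$, along which*

$$Z_\beta(\tau^i)\to z_i,\qquad Z_\beta^*\to\max_i z_i,\qquad Z\to\sum_{i=0}^{2k}(-1)^iz_i.$$

*Proof.* Take nodes $s_1,\dots,s_k$ and $t_1,\dots,t_k$, with local potentials

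$$\psi_{s_i}(0)=\frac{z_{2i-2}}{z_{2i-1}}-1,\qquad\psi_{s_i}(1)=1,\qquad\psi_{t_i}(0)=1,\qquad\psi_{t_i}(1)=\frac{z_{2i}}{z_{2i-1}}-1.$$

Rescale the model by the constant $z_0/\prod_i(1+\psi_{s_i}(0))$. For all $i\le j$, join $s_i$ to $t_j$ by $M$ parallel edges, each with the attractive potential $\exp(-(1-x_{s_i})x_{t_j})$. Let $\Phi_M$ be the resulting function $\Phi$, and let $M\to\infty$.

By eq. (4), $\log\Phi_M=\log\Phi_0-MD$, where $D\ge0$ is continuous. Each pair $i\le j$ contributes to $D(u)$ the minimum, over tables with the given means, of the mutual information plus the probability of $(x_{s_i},x_{t_j})=(0,1)$. This contribution vanishes exactly when $(1-u_{s_i})u_{t_j}=0$. The zero set of $D$ is therefore the union $K$ of the faces

$$K_i:=\{u:\ u_{s_l}=1\text{ for }l\le i,\ \ u_{t_l}=0\text{ for }l>i\},\qquad 0\le i\le k.$$

On $K$ we have $\Phi_M=\Phi_0$. Moreover,

$$u^M\to u\quad\Longrightarrow\quad\limsup_M\Phi_M(u^M)\le\Phi_0(u)\,\mathbb 1[u\in K]. \tag{24}$$

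The model with $M=0$ has independent variables. On any face, $\Phi_0$ thus has a unique maximizer, whose value is the total weight of the face's vertices. This weight is $z_{2i}$ for $K_i$, and $z_{2i-1}$ for $K_{i-1}\cap K_i$. By eq. (24) and compactness, $Z_\beta^*\to\max_iz_i$. Since $K_i$ meets the union of the earlier faces in $K_{i-1}\cap K_i$, we also have $Z\to z_0+\sum_{i\ge1}(z_{2i}-z_{2i-1})$.

It remains to find the fixed points. The maximizers $c^i$ of $\Phi_0$ on $K_i$ satisfy $c^0\le\dots\le c^k$, and $c^i$ lies in no other $K_j$. Choose $\delta>0$ so that each box $B_i:=\{u\in[0,1]^V:\|u-c^i\|_\infty\le\delta\}$ meets $K$ only within $K_i$. Let $\tau^{2i}$ maximize $\Phi_M$ on $B_i$. By eq. (24), $\tau^{2i}\to c^i$ and $\Phi_M(\tau^{2i})\to z_{2i}$. For large $M$ these points are local maxima, and hence fixed points by (B1) and (B2).

They can also be chosen in order. We have $\tau^{2i-2}\wedge\tau^{2i}\in B_{i-1}$ and $\tau^{2i-2}\vee\tau^{2i}\in B_i$. By (B3), the latter point also maximizes $\Phi_M$ on $B_i$. We substitute it for $\tau^{2i}$, successively for $i=1,\dots,k$.

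Finally, $u_{s_i}+u_{t_i}$ is less than one at $c^{i-1}$ and greater than one at $c^i$. For large $M$, we may therefore apply Lemma 2(b) with

$$\Sigma=\{u\in[\tau^{2i-2},\tau^{2i}]:\ u_{s_i}+u_{t_i}=1\}$$

to obtain a fixed point $\tau^{2i-1}$. Any limit point $u\in K$ of these sets lies in $[c^{i-1},c^i]$, and has $u_{t_i}^2=(1-u_{s_i})u_{t_i}=0$. It thus lies in $K_{i-1}\cap K_i$, and eq. (24) gives $\limsup Z_\beta(\tau^{2i-1})\le z_{2i-1}$. A smaller limit along any subsequence would contradict Thm. 2 and the limit of $Z$. Hence $Z_\beta(\tau^{2i-1})\to z_{2i-1}$. $\square$

When all peaks have value one and the saddle values are small, the ratio $Z/Z_\beta^*$ in these models is close to $k+1$, while the alternating bound is asymptotically exact. In all of these models, the plain sum of the peak values eventually exceeds $Z$.

## 5 Discussion

We have shown that the Bethe value of an attractive binary pairwise model is the partition function with each configuration discounted by two probabilities, one increasing and one decreasing in the fixed point. This yields loop-corrected lower bounds without any condition on the marginals, and a sharp rule for combining ordered fixed points.

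The explicit bounds in eqs. (21) and (23) are cheap to evaluate, but we do not claim an efficient algorithm for $\Lambda(\tau)$ itself, or for finding the best chain. Our proofs also rely on the pairwise structure. We do not know whether the alternating bound extends to the higher-order log-supermodular factors covered by [11].

## Appendix: Order Properties of BP Fixed Points

This appendix proves the three statements deferred from Secs. 2.2 and 4.2. The last two proofs use standard arguments for order-preserving dynamics; see, for example, [3].

*Proof of Lemma 1.* Let $\mu_{st}:=\log\frac{m_{st}(1)}{m_{st}(0)}$ and $h_s:=\log\frac{\tau_s}{\bar\tau_s}$. Equation (2) says that $\mu_{st}=g_{st}(h_s-\mu_{ts})$, where

$$g_{st}(y):=\log\frac{\psi_{st}(0,1)+\psi_{st}(1,1)e^y}{\psi_{st}(0,0)+\psi_{st}(1,0)e^y}.$$

The derivative of $g_{st}$ is a difference of two numbers in $(0,1)$, and is non-negative for attractive potentials. It therefore lies in $[0,1)$. Put $\delta_{st}:=\mu'_{st}-\mu_{st}$ and $\Delta_s:=h'_s-h_s=\sum_{u\to s}\delta_{us}\ge0$. Then $\delta_{st}=\lambda_{st}(\Delta_s-\delta_{ts})$ for some $\lambda_{st}\in[0,1)$.

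If $\delta_{st}<0$, then $\Delta_s-\delta_{ts}<\delta_{st}<0$. This forces $\delta_{ts}>0$, and hence $\delta_{ts}<\Delta_t-\delta_{st}$. Every arc with $\delta_{st}<0$ thus satisfies

$$\Delta_s<\delta_{st}+\delta_{ts}<\Delta_t.$$

Suppose that such arcs exist, and choose one that minimizes $\Delta_s$. The negative number $\Delta_s-\delta_{ts}$ is the sum of $\delta_{us}$ over the other arcs into $s$, so one of these has $\delta_{us}<0$. Then $\Delta_u<\Delta_s$, a contradiction. $\square$

*Proof of Lemma 2.* By (B3), if $u\ge\tau$ is interior and $u_s=\tau_s$, then $\partial_s\log\Phi(u)\ge\partial_s\log\Phi(\tau)=0$. Likewise, if $u\le\tau'$ is interior and $u_s=\tau'_s$, then $\partial_s\log\Phi(u)\le0$.

For part (a), a maximizer $u$ is interior to the unit cube by (B2). The derivative $\partial_s\log\Phi(u)$ vanishes if $u_s>\tau_s$. If $u_s=\tau_s$, it is non-positive by optimality and non-negative by the observation above. So $u$ is a critical point.

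For part (b), the same observation shows that the gradient flow $\dot u=\nabla\log\Phi(u)$ keeps the compact box $[\tau,\tau']$ invariant. Let $b:=\sup_\Sigma\Phi$, and suppose that the box has no critical point with $\Phi\le b$. On the part of the box where $\Phi\le b$, the gradient is then bounded away from zero. After some finite time, the flow has therefore moved the whole box into $\{\Phi>b\}$. The image of the segment from $\tau$ to $\tau'$ is a path between these points that avoids $\Sigma$, a contradiction. $\square$

*Proof of Corollary 1.* In the variables $\mu_{st}$, the BP update is monotone and has bounded range. By Tarski's theorem it has a greatest and a least fixed point. Let $\tau^*$ maximize $\Phi$. It differs from at least one of these two, and by passing to the mirror model we may assume that it differs from the greatest fixed point $\tau^+$.

By Lemma 2(a), $\tau^+$ maximizes $\Phi$ on $[\tau^+,\mathbf 1]$. The Hessian $H$ of $\log\Phi$ at $\tau^+$ thus satisfies $y^\top Hy\le0$ for all $y\ge0$. Its off-diagonal entries are non-negative by (B3), so $y^\top Hy\le|y|^\top H|y|\le0$ for every $y$. Since $H$ is non-singular, $\tau^+$ is a strict local maximum.

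Apply Lemma 2(b) to the intersection of $[\tau^*,\tau^+]$ with a small sphere around $\tau^+$. This gives a fixed point $\sigma\in[\tau^*,\tau^+]$ with $Z_\beta(\sigma)<Z_\beta(\tau^+)$. The chain $\tau^*\le\sigma\le\tau^+$ has alternating sum greater than $Z_\beta^*$, and Thm. 2 completes the proof. $\square$
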